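# A short convergence proof for a discretisation method in combined semi-infinite and semi-definite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yang, Teo and Wu proposed an adaptive discretisation algorithm for semi-definite programs with linear inequality constraints indexed by a compact interval. Their main theorem says that, if the first discretised feasible set is compact, then the iterates have accumulation points and all of these are optimal. Their proof tacitly uses continuity of the constraint data in the index. We derive the theorem from two elementary inequalities and one passage to the limit. In place of continuity, we need only that the constraint matrices are bounded and that the constraint residual is lower semicontinuous in the index. Two examples show that neither condition can be omitted.

## 1. Introduction

Write $S^n$ for the space of real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{tr}(AB)$ and norm $\|A\|=(A\bullet A)^{1/2}$. The notation $X\succeq0$ indicates that $X$ is positive semi-definite. Recall that $Z\bullet X=\operatorname{tr}(X^{1/2}ZX^{1/2})\ge0$ whenever $X,Z\succeq0$.

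Let $T=[T_1,T_2]$. Given $C,A_1,\dots,A_l\in S^n$, $a\in\mathbb R^l$ and functions $B:T\to S^n$ and $b:T\to\mathbb R$, the problem to be solved is

$$
\sup\ C\bullet X\quad\text{s.t.}\quad
\begin{cases}
A_i\bullet X=a_i, & i=1,\dots,l,\\
B(t)\bullet X\le b(t), & t\in T,\\
X\succeq0.
\end{cases}\tag{$P_0$}
$$

Diagonal data give a semi-infinite linear program. Other instances are relaxations of semi-infinite quadratic programs and duals of semi-infinite eigenvalue problems; see [7].

The algorithm of Li, Yang, Teo and Wu [7] solves a finite relaxation of $(P_0)$ inexactly, searches a grid for the most violated constraint, adds that constraint if there is one, and refines the grid. Its convergence theorem [7, Theorem 3.1] is proved in two cases, according to whether constraints are added infinitely often along a convergent subsequence. In each case a further subsequence is extracted to make the selected indices converge, and an arbitrary index is approximated by moving grid points.

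Such methods descend from the cutting plane methods of Cheney and Goldstein [3] and Kelley [5], and from the method of Blankenship and Falk [2]. Discretisation and outer approximation schemes were studied by Reemtsen [9, 10], and further algorithms for $(P_0)$ appear in [6]. The shortest convergence arguments that we know for this family are Kelley's, its version by Mutapcic and Boyd [8], and that of Harwood, Papageorgiou and Trespalacios [4, Lemma 2]. Each compares an iterate with later ones, which satisfy the constraint it generated. Comparisons of two iterates also underlie the more recent proofs in [11, Lemma 3.4] and [1, Theorem 9]. These arguments assume that the largest violation over the whole index set is found, either exactly or with a controlled error. Applying them to a grid search therefore takes an additional step.

The proof given here rests on Kelley's idea of bounding a violation by a multiple of the distance to a point that satisfies the cut. For that point we take the accumulation point itself, using the standard observation that it satisfies every cut. We apply the bound at one *fixed* grid point, and appeal to the density of the grids only after taking the limit. These ingredients are classical. Our contribution is their arrangement, which needs no comparison of two iterates, no limit of indices, no estimate of the grid error and no separate limiting argument for iterations that add no constraint.

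Section 2 describes the algorithm and the regularity assumption (H), which holds for continuous data. Section 3 proves the theorem under (H) and compactness of the first discretised feasible set, and compares the proof with earlier ones. Section 4 shows that neither part of (H) can be dropped.

## 2. The discretisation algorithm

Denote the constraint residual by

$$g(X,t)=B(t)\bullet X-b(t).$$

For $E\subseteq T$, put

$$
\mathscr F(E)=\{X\succeq0:\ A_i\bullet X=a_i\ (i=1,\dots,l),\ \ g(X,t)\le0\ (t\in E)\}.
$$

This set is closed, and it shrinks as $E$ grows. The grids

$$\Omega_N=\{T_1+i\,2^{-N}(T_2-T_1):\ i=0,1,\dots,2^N\},\qquad N\ge1,$$

increase with $N$, and their union is dense in $T$. We write $\mathscr F=\mathscr F(T)$ for the feasible set of $(P_0)$, and $\mathscr F_1=\mathscr F(\Omega_1)$.

**DISCRETISATION ALGORITHM** ([7]). Fix positive tolerances $\epsilon_k\to0$.

*Step 1.* Put $k=1$ and $E_1=\Omega_1$.

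*Step 2.* Put $M_k=\mathscr F(E_k)$. Maximise $C\bullet X$ over $M_k$ to within a duality gap of $\epsilon_k$. That is, find $X_k\in M_k$, $z^k\in\mathbb R^l$, $Z_k\succeq0$ and numbers $y_k(t)\ge0$, $t\in E_k$, such that

$$\sum_{i=1}^l z_i^kA_i+\sum_{t\in E_k}y_k(t)B(t)-Z_k=C,\tag{2.1}$$

$$a^Tz^k+\sum_{t\in E_k}y_k(t)b(t)\le C\bullet X_k+\epsilon_k.\tag{2.2}$$

*Step 3.* Select a grid level $r_k\ge k$, and find a maximiser $t_k$ of $g(X_k,\cdot)$ over $\Omega_{r_k}$.

*Step 4.* Put $E_{k+1}=E_k\cup\{t_k\}$ if $g(X_k,t_k)>0$, and $E_{k+1}=E_k$ otherwise. Replace $k$ by $k+1$ and return to Step 2.

**REMARK 2.1.** Here $k$ counts the subproblems solved. In [7] the level $r_k$ is selected by a particular inner loop, which refines the grid until a violated constraint is found or a prescribed level is reached. That loop is finite. The first level examined is at least $2$, and the level rises between successive subproblems. Hence $2\le r_1<r_2<\cdots$, and every run of the algorithm in [7] is a run of the one above. As in [7], the convergence theorem concerns an infinite run, with no stopping test.

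Our regularity assumption is the following.

**(H)** The number $L=\sup_{t\in T}\|B(t)\|$ is finite, and $g(X,\cdot)$ is lower semicontinuous on $T$ for each $X\in\mathscr F_1$.

**REMARK 2.2.** Assumption (H) holds if $B$ and $b$ are continuous. Continuity is not listed in the statement of [7, Theorem 3.1], but its proof uses it when taking limits of $B$ and $b$ along convergent sequences of indices. With no regularity assumption the statement is false, as Example 4.1 shows.

## 3. Convergence analysis

**THEOREM 3.1.** *Let $\mathscr F_1$ be compact, and let $B$ and $b$ be continuous or, more generally, satisfy* (H). *Then every sequence $\{X_k\}$ generated by the discretisation algorithm has an accumulation point, and each of its accumulation points is an optimal solution of $(P_0)$.*

**PROOF.** The closed sets $M_k$ decrease from the compact set $M_1=\mathscr F_1$, and $X_k\in M_k$. So $\{X_k\}$ has an accumulation point, and any such point $\bar X$ lies in every $M_k$.

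For every $k$ we have

$$g(X_k,t)\le L\|X_k-\bar X\|,\qquad t\in\Omega_k.\tag{3.1}$$

Indeed, this is trivial unless $g(X_k,t)>0$. In that event $g(X_k,t_k)\ge g(X_k,t)>0$ by Step 3, so Step 4 puts $t_k$ in $E_{k+1}$. Hence $g(\bar X,t_k)\le0$, and

$$g(X_k,t)\le g(X_k,t_k)-g(\bar X,t_k)=B(t_k)\bullet(X_k-\bar X)\le L\|X_k-\bar X\|.$$

Next, taking the inner product of (2.1) with a feasible $Y$ and using (2.2) gives the weak duality bound

$$C\bullet Y\le a^Tz^k+\sum_{t\in E_k}y_k(t)b(t)\le C\bullet X_k+\epsilon_k,\qquad Y\in\mathscr F.\tag{3.2}$$

Let $k\to\infty$ along a subsequence on which $X_k\to\bar X$. Any fixed grid point $t$ belongs to $\Omega_k$ for all large $k$, so (3.1) yields $g(\bar X,t)\le0$. Thus the set $\{t\in T:g(\bar X,t)\le0\}$, which is closed by (H), is dense and so equals $T$. Hence $\bar X\in\mathscr F$. In the same limit, (3.2) yields $C\bullet Y\le C\bullet\bar X$ for all $Y\in\mathscr F$. ∎

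**REMARK 3.1.** The optimality estimate (3.2) is the usual one. The saving lies in the proof of feasibility, where (3.1) replaces the following steps of earlier arguments.

1. The proof in [7] treats two cases. Each uses nested subsequences and a simultaneous limit of iterates, selected indices and approximating grid points.
2. Kelley's argument [5] shows that iterates with violation above a positive threshold are uniformly separated, and then contradicts compactness. In [8] the last step is a volume estimate.
3. The proof of [4, Lemma 2] combines uniform continuity with the Cauchy property of a subsequence. It then invokes continuity of the value function, which here would be $X\mapsto\max_{t\in T}g(X,t)$.

To carry the arguments in items 2 and 3 over to the present algorithm, one must also relate the grid maximum to the maximum over $T$. In particular, an iteration that adds no constraint no longer certifies feasibility. Inequality (3.1) holds at every iteration, and the maximum over $T$ never enters the proof. This comparison concerns Theorem 3.1 only. The cited works also treat nonlinear problems, and the longer arguments in [11] and [1] accommodate constraint dropping and penalisation, respectively.

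**REMARK 3.2.** It is assumed throughout [7] that $(P_0)$ and its Lagrangian dual have optimal solutions with equal values. Once the sequence $\{X_k\}$ is given, the proof above does not use this assumption. Nor does it use that $T$ is an interval. Under (H) and compactness of $\mathscr F_1$, it applies unchanged to any topological space $T$ with nonempty finite subsets $\Omega_1\subseteq\Omega_2\subseteq\cdots$ whose union is dense. This includes dyadic grids on the boxes mentioned in [7, Remark 2.3].

## 4. Examples

The following examples explain the role of (H) and are not needed for the proof. In both, $T=[0,1]$, the only equality constraint is $I\bullet X=1$, and $\mathscr F_1$ is the compact set $\{X\succeq0:I\bullet X=1\}$.

**EXAMPLE 4.1** (Semicontinuity cannot be omitted). Let $n=2$ and $B(t)=C=\operatorname{diag}(1,0)$ for all $t$. Put $b(1/3)=1/2$, and $b(t)=2$ for $t\ne1/3$. Then $B$ is bounded.

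The feasible matrix $I/2$ has value $1/2$. So does the dual feasible point with $z=0$, $Z=0$ and the single nonzero multiplier $y(1/3)=1$. Thus the duality assumption of [7] holds.

Since $1/3$ lies in no grid, no constraint is ever added. Step 2 is satisfied with zero gap by

$$X_k=\operatorname{diag}(1,0),\qquad z^k=1,\qquad y_k=0,\qquad Z_k=\operatorname{diag}(0,1).$$

The limit $\operatorname{diag}(1,0)$ violates the constraint at $t=1/3$.

**EXAMPLE 4.2** (Boundedness cannot be omitted). Let $n=3$, $C=\operatorname{diag}(2,1,0)$ and

$$
(B(t),b(t))=\begin{cases}
(0,\,1), & t\in\{0,1/2,1\},\\
(\operatorname{diag}(t^{-2},0,0),\,1), & 0<t<1/2,\\
(C,\,0), & 1/2<t<1.
\end{cases}
$$

The matrix $\operatorname{diag}(0,0,1)$ is feasible. For $X\in\mathscr F_1$, the function $g(X,\cdot)$ is continuous on the two open intervals and takes its least value $-1$ at their endpoints. It is therefore lower semicontinuous.

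Take any levels $2\le r_1<r_2<\cdots$ and put $t_0=1$. We check by induction that

$$X_k=\operatorname{diag}(t_{k-1}^2,\ 1-t_{k-1}^2,\ 0),\qquad t_k=2^{-r_k},$$

is a run of the algorithm. At stage $k$ we have $M_k=\{X\in\mathscr F_1:x_{11}\le t_{k-1}^2\}$, which contains $X_k$. For $k=1$, conditions (2.1) and (2.2) hold with $z^1=2$, $y_1=0$ and $Z_1=\operatorname{diag}(0,1,2)$. For $k\ge2$, they hold with $z^k=1$, $Z_k=\operatorname{diag}(0,0,1)$ and the single nonzero multiplier $y_k(t_{k-1})=t_{k-1}^2$.

On $\Omega_{r_k}\cap(0,1/2)$, the residual of $X_k$ is largest at $t_k$, where it equals $(t_{k-1}/t_k)^2-1\ge3$. Outside $(0,1/2)$ it is at most $2$. So $t_k$ is selected and added, which completes the induction. The iterates converge to $\operatorname{diag}(0,1,0)$, which violates every constraint with $1/2<t<1$.

## 5. Conclusion

The convergence theorem of [7] follows from weak duality and the estimate (3.1), which bounds the violation of an iterate on the grid by a multiple of its distance to any accumulation point. Besides compactness of the first discretised feasible set, the proof requires only bounded constraint matrices and a residual that is lower semicontinuous in the index. Both conditions hold for continuous data, and the conclusion can fail if either is removed.
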